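# A Short Proof of the Risk Bound for Level Set Estimation via Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Willett and Nowak estimate a level set from independent, identically distributed, bounded observations by minimizing a penalized empirical risk over dyadic trees. Their main theorem says that, with probability at least $1-2\delta$, no tree has risk exceeding its empirical risk by more than the penalty. The existing proof first obtains a bound involving unknown cell probabilities, and then removes them with a second concentration inequality. We give a short, self-contained proof in which these probabilities never appear. It uses one exponential moment estimate, whose parameter can be chosen after the data are seen. With the same penalty and confidence, the resulting bound is two-sided and holds at all levels simultaneously.

## 1. Introduction

Level set estimation asks where an unknown function exceeds a threshold, given only noisy samples. Flood plains in elevation maps and regions of high uptake in medical images are typical examples. Dyadic trees suit the task because they can place small cells along the boundary of the set and large cells elsewhere.

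To favor such trees, Willett and Nowak [1] charge each leaf a penalty that depends on the number of samples it contains. Their main result [1, Theorem 1] shows that the total penalty bounds the gap between true and empirical risk, uniformly over trees.

This paper gives a simpler proof of that result. Standard concentration inequalities measure the fluctuation of a sum by its unknown mean. We measure it by the observed sum, which within a cell is at most the number of samples there. The penalty then results from a single substitution.

### 1.1. Relationship to previous work

The proof in [1] adapts the analysis of classification trees by Scott and Nowak [2], and has two stages.

1. The relative Hoeffding inequality and a union bound control the deviation in each labeled cell by its true local risk, which is then bounded by the probability of the cell.
2. A separate lemma from [2], requiring its own Chernoff inequality and union bound, replaces that probability by an empirical quantity.

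We know of no simpler earlier proof. The journal version [3] also derives its penalty from Hoeffding's inequality. Related later work treats a fixed grid, where cell probabilities need not be estimated [4], or obtains bounds in terms of the number of leaves through localized Rademacher complexity [5].

We keep the decomposition over leaves and the codelength-weighted union bound, which come from [2] and from Mansour and McAllester [6]. We eliminate the second stage, and replace the inequality quoted in the first by a lemma proved here from Markov's inequality.

That lemma is a form of the multiplicative Chernoff bound, and its ingredients are known. The estimate $\log(1+u)\ge u-u^2$ is used in [7], and exponential bounds with an observed second-order term appear in [8, 9]. Bounds valid for all values of a trade-off parameter are derived from a relative entropy bound in [10]. The reduction of a bad event to a half-line is the usual way of inverting a Chernoff bound; see [11]. Our contribution is to reach the penalty of [1] directly by these means, and to handle the signed loss by interpolating between the two extreme levels.

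### 1.2. Notation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed in $[0,1]^d\times[C_\ell,C_u]$, and put $B=C_u-C_\ell>0$. Let $f(x)=\mathbb E[y_1\mid x_1=x]$. For $\gamma\in[C_\ell,C_u]$, the target is
$$S=\{x\in[0,1]^d: f(x)\ge\gamma\}.$$
Write $\mathbb P_X$ for the law of $x_1$. For a set $A$, let $p_A=\mathbb P_X(A)$, and let $\hat p_A$ be the fraction of the $x_i$ lying in $A$. The symmetric difference of $S$ and $F$ is $\Delta(S,F)$, and $\mathbb I$ denotes an indicator.

## 2. Error metrics for set estimation

For a candidate set $F$, let $\sigma_F$ equal $1$ on $F$ and $-1$ elsewhere. The empirical risk and the risk are
$$\widehat R_n(F)=\frac1n\sum_{i=1}^n\frac{\gamma-y_i}{B}\,\sigma_F(x_i),\qquad R(F)=\int\frac{\gamma-f}{B}\,\sigma_F\,d\mathbb P_X .$$
Thus $\mathbb E\widehat R_n(F)=R(F)$ for fixed $F$, and
$$R(F)-R(S)=\frac2B\int_{\Delta(S,F)}|\gamma-f|\,d\mathbb P_X. \tag{1}$$

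In [1], both risks are shifted by a common constant, with the aim of placing the loss in $[0,1]$. The constant cancels in $R-\widehat R_n$, so we omit it. Unless $\gamma$ is the midpoint of $[C_\ell,C_u]$, fitting the loss into $[0,1]$ may also require a denominator larger than $B$. A larger denominator only shrinks $|R-\widehat R_n|$, so Theorem 1 below covers that normalization too.

## 3. Level set estimation procedure

A *cell of depth $j$* is obtained from $[0,1]^d$ by $j$ successive midpoint bisections, each perpendicular to a coordinate axis. Points on a cut belong to the upper half. A finite dyadic tree $T$ partitions the cube into a collection $\pi(T)$ of cells, each labeled inside or outside. In the risks, $T$ stands for the union of its inside cells.

As in [1], a cell $A$ of depth $j$ has codelength $q_A=2j+j\log_2d+2$. There are at most $(2d)^j$ such cells, so summing over all cells gives
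$$\sum_A2^{-q_A}\le\sum_{j\ge0}\frac{(2d)^j}{4\,(4d)^j}=\frac12. \tag{2}$$

Fix $\delta\in(0,1)$ and set
$$L_A=\log(1/\delta)+q_A\log2,\qquad K_A=\max(n\hat p_A,\,L_A).$$
With $\hat p'_A(\delta)=4K_A/n$, the penalty of [1] is
$$\Phi_n(T)=\sum_{A\in\pi(T)}\sqrt{\frac{2\hat p'_A(\delta)}{n}\bigl(\log(2/\delta)+q_A\log2\bigr)}
=\frac1n\sum_{A\in\pi(T)}\sqrt{8K_A(L_A+\log2)}. \tag{3}$$

For $M$ a power of two, let $\mathcal T_M$ consist of the trees whose cells are bisected at most $\log_2M$ times in each coordinate. The estimator is
$$\widehat T_n\in\arg\min_{T\in\mathcal T_M}\bigl\{\widehat R_n(T)+\Phi_n(T)\bigr\}. \tag{4}$$

## 4. Performance analysis

The main result needs no assumptions beyond those of Section 1.2.

**Theorem 1.** *With probability at least $1-2\delta$,*
$$|R(T)-\widehat R_n(T)|\le 0.9\,\Phi_n(T)$$
*for all dyadic trees $T$ and all $\gamma\in[C_\ell,C_u]$. In particular, on this event $R(T)\le\widehat R_n(T)+\Phi_n(T)$ for all $T\in\mathcal T_M$.*

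The last assertion is Theorem 1 of [1]. The proof uses the following lemma, in which one event serves for every $\lambda$.

**Lemma 1.** *Let $W$ be a sum of independent random variables $V_1,\dots,V_n\in[0,1]$, and let $L>0$. With probability at least $1-2e^{-L}$,*
$$|W-\mathbb EW|\le\lambda W+L/\lambda\qquad\text{for all }\lambda\in(0,\tfrac12].$$

*Proof.* For $|u|\le\frac12$ we have $\log(1+u)\ge u-u^2$, because the difference vanishes at $0$ and its derivative is $u(1+2u)/(1+u)$. Since $V_i^2\le V_i$, it follows that $e^{(t-t^2)V_i}\le1+tV_i$ for $|t|\le\frac12$. By independence,
$$\mathbb E\,e^{(t-t^2)W}\le\prod_i(1+t\,\mathbb EV_i)\le e^{t\,\mathbb EW}.$$
By Markov's inequality, the event $E_t=\{(t-t^2)W>t\,\mathbb EW+L\}$ has probability at most $e^{-L}$.

For $t\in(0,\frac12]$, each $E_t$ has the form $\{W>a_t\}$ with $a_t$ nonrandom. The union of these events is the limit of an increasing sequence of them, so it too has probability at most $e^{-L}$. The same holds for $t\in[-\frac12,0)$, where $E_t$ has the form $\{W<a_t\}$. Outside the two unions, $t(W-\mathbb EW)\le t^2W+L$ for all $|t|\le\frac12$. Take $t=\pm\lambda$. ∎

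*Proof of Theorem 1.* For each cell $A$, put
$$W_A(\gamma)=\sum_{i=1}^n\frac{\gamma-y_i}{B}\,\mathbb I_{\{x_i\in A\}}.$$
Both $W_A(C_u)$ and $-W_A(C_\ell)$ are sums of independent $[0,1]$-valued variables, and both are at most $n\hat p_A\le K_A$. Apply Lemma 1 to them with $L=L_A$. By (2), the total failure probability over all cells is at most
$$4\sum_Ae^{-L_A}=4\delta\sum_A2^{-q_A}\le2\delta .$$
When no failure occurs, the choice $\lambda=\frac12\sqrt{L_A/K_A}\le\frac12$ gives
$$|W_A(\gamma)-\mathbb EW_A(\gamma)|\le\lambda K_A+L_A/\lambda=\tfrac52\sqrt{K_AL_A} \tag{5}$$
at $\gamma=C_\ell$ and $\gamma=C_u$. The left side is convex in $\gamma$, so (5) holds on all of $[C_\ell,C_u]$. Finally,
$$\widehat R_n(T)-R(T)=\frac1n\sum_{A\in\pi(T)}\pm\bigl(W_A(\gamma)-\mathbb EW_A(\gamma)\bigr),$$
with signs given by the labels. The theorem follows from (3), (5) and $\frac52<0.9\sqrt8$. ∎

This completes the proof of the main result. We next record its consequences for the estimator, in the order of [1]. The first is an in-expectation version of the oracle inequality given there, with the random penalty averaged.

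**Theorem 2.** *Let $n\ge3$ and $\delta=1/n$. Then*
$$\mathbb E\bigl[R(\widehat T_n)-R(S)\bigr]\le\min_{T\in\mathcal T_M}\bigl\{R(T)-R(S)+\mathbb E\Phi_n(T)\bigr\}+\frac4n .$$

*Proof.* Let $G$ be the event of Theorem 1. We always have $|R-\widehat R_n|\le2$. So for each fixed $T\in\mathcal T_M$, (4) gives
$$R(\widehat T_n)\le\widehat R_n(\widehat T_n)+\Phi_n(\widehat T_n)+2\,\mathbb I_{G^c}\le\widehat R_n(T)+\Phi_n(T)+2\,\mathbb I_{G^c}.$$
Take expectations and use $\mathbb P(G^c)\le2/n$. ∎

Rates follow by comparison with a tree refined only along the boundary of $S$, as in [1, 2]. The next statement differs from [1, Theorem 3] in two ways. It imposes explicit conditions on $d$, $\mathbb P_X$ and $M$. It also has an extra logarithm for $d=2$, which Section 5 shows to be necessary.

**Theorem 3.** *Let $d\ge2$, $n\ge3$, $\delta=1/n$ and $M\ge(n/\log n)^{1/d}$. Suppose that $\mathbb P_X$ has a density bounded by $c_0$. Suppose also that, for every power of two $m$, the boundary of $S$ meets at most $c_1m^{d-1}$ dyadic cubes of side $1/m$. Then*
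$$\mathbb E\bigl[R(\widehat T_n)-R(S)\bigr]\le
\begin{cases}C\,(\log n/n)^{1/d},& d\ge3,\\ C\,(\log n/n)^{1/2}\log n,& d=2,\end{cases}$$
*where $C$ depends only on $d$, $c_0$ and $c_1$.*

*Proof.* Let $m=2^k$ be the largest power of two with $m^d\le n/\log n$. Starting from the unit cube, split every cube that has side greater than $1/m$ and meets the boundary into its $2^d$ subcubes. A leaf that misses the boundary lies in $S$ or in $S^c$; label it accordingly, and label the other leaves arbitrarily. The resulting tree $T$ belongs to $\mathcal T_M$, and (1) gives $R(T)-R(S)\le2c_0c_1/m$.

For $0\le i\le k$, the tree has $O(2^{i(d-1)})$ leaves of side $2^{-i}$. Each has $L_A=O(\log n)$. Since $\log n\le n2^{-id}$, each also has $\mathbb EK_A\le np_A+L_A=O(n2^{-id})$. Jensen's inequality yields
$$\mathbb E\Phi_n(T)=O\Bigl(\sqrt{\tfrac{\log n}{n}}\;\sum_{i=0}^k2^{i(d/2-1)}\Bigr).$$
For $d\ge3$ the sum is $O(m^{d/2-1})$, so $\mathbb E\Phi_n(T)=O(1/m)$. For $d=2$ the sum is $k+1=O(\log n)$. Now apply Theorem 2. ∎

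## 5. A two-dimensional example

The extra logarithm for $d=2$ is a property of the estimator (4) with $\delta=1/n$. To see this, take $\mathbb P_X$ uniform on $[0,1]^2$, $[C_\ell,C_u]=[-\frac12,\frac12]$, $\gamma=0$ and $y_i=f(x_i)$, where
$$f(s,t)=g(s-t),\qquad g(u)=\frac{\epsilon u}{u^2+\epsilon^2},\qquad\epsilon=\frac1{20\pi}\sqrt{\frac{\log n}{n}}.$$
Then $S=\{s\ge t\}$, and we may take $c_0=1$ and $c_1=3$ for every $n$.

The Fourier transform of $g$ has modulus $\pi\epsilon e^{-\epsilon|\xi|}\le\pi\epsilon$ almost everywhere. Plancherel's theorem therefore gives, for every rectangle $A=I\times J$ in the square,
$$\Bigl|\int_Af\Bigr|=|\langle g*\mathbb I_J,\mathbb I_I\rangle|\le\pi\epsilon\sqrt{p_A}.$$

Work on the event where (5) holds for all cells, which has probability at least $1-2/n$. Since $n\hat p_A=W_A(C_u)-W_A(C_\ell)$, we have $np_A\le n\hat p_A+5\sqrt{K_AL_A}\le6K_A$. As $L_A\ge\log n$, every tree satisfies
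$$|R(T)|\le\pi\epsilon\sum_{A\in\pi(T)}\sqrt{p_A}\le\tfrac1{20}\Phi_n(T).$$
Let $T_0$ be the one-leaf tree, labeled so that $\widehat R_n(T_0)\le0$. The last display, Theorem 1 and (4) give
$$|R(\widehat T_n)|\le R(\widehat T_n)+\tfrac1{10}\Phi_n(\widehat T_n)\le\widehat R_n(\widehat T_n)+\Phi_n(\widehat T_n)\le\Phi_n(T_0)=O(\epsilon).$$
On the other hand,
$$-R(S)=\int|f|=2\int_0^1(1-u)g(u)\,du\ge\int_0^{1/2}g(u)\,du\ge\epsilon\log\frac1{2\epsilon}.$$

The excess risk is never negative, so for large $n$ its expectation is at least a constant multiple of $(\log n/n)^{1/2}\log n$. Hence, for $d=2$, the rate $(\log n/n)^{1/2}$ cannot hold with a constant depending only on $c_0$ and $c_1$. The field here varies with $n$, so this conclusion concerns the worst case over the class.

## 6. Conclusions and future work

For independent, identically distributed, bounded observations, the risk bound of Willett and Nowak follows from one exponential moment estimate and one union bound over cells. The bad events in each tail are nested, so the exponential parameter can be matched to the observed count in each cell, and cell probabilities need not be estimated. The argument uses boundedness both in Lemma 1 and in the reduction to the two extreme levels. It would be useful to have an equally short treatment of Gaussian and Poisson observations.
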